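# Can Imitation Tell Friend from Foe? Bounds for Community Detection by Monotone Population Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract**

Becchetti, Clementi, Natale, Pasquale, Raghavendra and Trevisan showed that pairwise averaging followed by a sign test labels two communities when the cut has density $p\ll 1/\log^2 n$. Their protocol is *monotone*: messages are totally ordered, and hearing a larger message never lowers an agent's later messages or its label. So are the usual two-opinion voter, majority and undecided-state rules. We ask how dense a cut any monotone protocol can handle.

The cost $W$ of a protocol bounds, for each label bit, the activations per agent and the logarithm of the number of up-sets of the state space. On the weighted two-block network, when at least a $1/\ln n$ fraction of the activations are one-way, the least cost of a community sensitive labeling satisfies
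$$\ln W=\Theta\big(\sqrt{p\ln n}+\ln\ln n\big),\qquad 0<p\le 1/4 .$$
Polylogarithmic cost is thus possible exactly when $p=O((\log\log n)^2/\log n)$. For constant $p$ the cost is $e^{\Theta(\sqrt{\log n})}$, while a protocol that may subtract needs only polylogarithmic resources.

When all meetings are two-way, a monotone protocol that beats the bound must be sensitive to $o(\sqrt n)$ altered messages. We deduce that the averaging protocol, with polylogarithmic work and in its original model, fails on some clustered regular graphs with $p=O((\log\log n)^2/\log n)$.

**Keywords:** Distributed Community Detection, Population Protocols, Monotone Dynamics, Lower Bounds.

## 1 Introduction

### 1.1 The model and the problem

Consider $n$ anonymous agents, split into two hidden communities $V_1,V_2$ of equal size. Agents meet in random pairs, and a fraction $p$ of the meetings cross the cut. The following task was introduced in [1].

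**Definition 1** (Community sensitive labeling). An assignment of $m$-bit labels is a *$(\delta,c_1,c_2)$-labeling* if, after discarding at most $\delta n$ agents, labels in the same community are at Hamming distance at most $c_1m$ and labels in different communities are at distance at least $c_2m$. Its *margin* is $c_2-c_1-4\delta$. We always assume that the margin is at least a positive constant.

In the protocol Averaging$(T_0)$ of [1], agents start from random signs and average their values whenever they meet. Each agent records the sign of its value at its $T_0$-th activation. Protocol CSL$(T_0,m)$ interleaves $m$ independent copies. It is analyzed on $(n,d,b)$-clustered regular graphs, where every node has degree $d$ and $b$ neighbors across the cut. The analysis assumes that the third eigenvalue of the random walk is at most $1/2$ and that $p=b/d\ll1/\log^2n$.

**Networks.** A network is a symmetric stochastic matrix $P$. We use two, both with $0<p\le1/4$.

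- The *weighted two-block network* $K(n,p)$ has $P(u,v)=2(1-p)/n$ inside a community, including $u=v$, and $P(u,v)=2p/n$ across. Up to loops, this is the weighted model of [3]. Its eigenvalues are $1$, $\theta:=1-2p$ and $0$.
- The random simple graph $\mathcal G(n,b)$ consists of cliques on $V_1$ and $V_2$, joined by a uniform $b$-regular bipartite graph. Here $d=n/2-1+b$, $p=b/d$, and $P$ is the random walk matrix. The graph is $(n,d,b)$-clustered regular, with second eigenvalue $\theta$ and third eigenvalue at most $p$.

**Scheduler.** Fix $\zeta\in[0,1]$. Each pair $\{u,v\}$ has a *two-way* meeting at rate $(1-\zeta)P(u,v)$, in which each agent hears the other. If $u=v$, the agent hears itself once. Each ordered pair $(u,v)$ has a *one-way* meeting at rate $\zeta P(u,v)$, in which $u$ hears $v$ and $v$ notices nothing.

An agent is *activated* when it hears a message, which happens at rate 1. It cannot see the time or the type of the meeting. The case $\zeta=0$ is the model of [1], and $\zeta=1$ is the immediate observation model [7]. A small $\zeta$ describes occasional undetected message loss.

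**Definition 2** (Monotone protocol). A one-bit monotone protocol has a finite partially ordered state set $Q$, an initial law $\pi$ and a budget $T$, all of which may depend on $n$ and $p$.

- Initial states are independent with law $\pi$.
- An agent's message lies in $\{0,\dots,R\}$ and is a nondecreasing function of its state.
- At its $j$-th activation, $j\le T$, an agent in state $q$ that hears $y$ moves to $f_{j,c}(q,y)$. Here $c$ is a fresh random coin with a fixed law, and $f_{j,c}$ is nondecreasing in $q$ and $y$. The two coins of a two-way meeting may have any fixed exchangeable joint law.
- After $T$ activations the state is frozen. The label is a nondecreasing $\{0,1\}$-valued function of that state.

The *cost* is the maximum of $\ln n$, $T$, and the natural logarithm of the number of up-sets of $Q$. A protocol with longer labels is monotone of cost at most $W$ if each label bit, as a random function on the agents, is distributed as the output of such a protocol of cost at most $W$.

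A set of $W$ states has at most $2^W$ up-sets. A counter with $C$ values paired with a $B$-bit number has $2^{O(BC)}$ up-sets. Polylogarithmic cost therefore covers the usual two-opinion dynamics run for polylogarithmically many activations. It also covers maximum propagation and averaging with polylogarithmically many bits of precision.

### 1.2 Our contribution

Our main result is a lower bound for the whole class (Theorem 5). On $K(n,p)$ with $\zeta\ge1/W$, a monotone protocol of cost
$$W\le\exp\sqrt{p\ln n/1000}$$
produces a community sensitive labeling with probability $O(1/W)$, whatever the label length.

The bound is tight up to the constant in the exponent. On $K(n,p)$, for every $\zeta$, there is a monotone protocol of cost $\exp O(\sqrt{p\ln n}+\ln\ln n)$ with one-bit messages and no outliers (Theorem 3). For constant $p$, dropping monotonicity reduces the states and activations to polylogarithmic (Proposition 4).

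Theorem 5 needs some one-way meetings. For $\zeta=0$ we prove a weaker statement, on both networks: a protocol that beats the bound has a constant fraction of its labels changed by $O(\sqrt n/W^2)$ altered messages (Theorem 6). Averaging is not this sensitive. Hence the condition $b/d\ll1/\log^2n$ in the main theorem of [1] cannot be relaxed beyond $O((\log\log n)^2/\log n)$ (Corollary 7).

The difficulty is that the rules are arbitrary. They may amplify a fluctuation held by a few agents, and their trajectories need not stay near a fixed point. We therefore compare a run with a slightly perturbed copy of itself, without locating either trajectory.

## 2 Related work

**Averaging and spectral protocols.** The later version [2] of [1] keeps the condition $p=o(1/\log^2n)$ for the sign test. It handles denser cuts by reading the sign of the *change* in an agent's value, as the synchronous dynamics of [4] does. Mallmann-Trenn, Musco and Musco [3] handle dense cuts by Oja's iteration followed by orthogonalization. All these methods subtract. Our lower bound shows that, in the setting of Theorem 5, a non-monotone step is necessary.

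**Majority rules.** Cruciani, Natale and Scornavacca [5] obtain a community sensitive labeling from synchronous 2-Choices when $p=O(n^{-1/2})$, and ask about denser cuts. Shimizu and Shiraga [6] find the constant cut densities above which Best-of-two and Best-of-three reach consensus quickly on block models. These results concern particular rules. We know of no earlier lower bound for monotone protocols as a class.

**Tools.** Monotone couplings and Russo-type derivative formulas [8] are standard. Our construction uses the known noise sensitivity of recursive majority [9, 10]. Proposition 4 adapts the differencing idea of [2, 4].

## 3 A monotone protocol for denser cuts

The notation of this section is local to it. We write w.h.p. for probability $1-O(1/n)$.

**Theorem 3.** *For $0<p\le1/4$ and every $\zeta$, a monotone protocol of cost $\exp O(\sqrt{p\ln n}+\ln\ln n)$ with one-bit messages computes on $K(n,p)$, w.h.p., a $(0,\frac1{20},\frac15)$-labeling of length $O(\log n)$.*

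### 3.1 Simulating synchronous phases

In a synchronous *phase*, every agent $u$ samples $k$ messages independently from $P(u,\cdot)$ and then changes its own. We simulate $N$ phases as follows.

The coins make exactly one endpoint of a two-way meeting a *listener*. In a one-way meeting or a loop, the activated agent listens with probability $1/2$. Thus each agent listens at rate $1/2$, independently, to independent speakers.

Let $K=Nk\lceil\ln^2n\rceil$. Each agent counts its listening events and gives $4K$ of them to each phase. It samples at events $K+1,\dots,K+k$ of the phase and changes its message at event $4K$. The counter is an unordered component of the state.

By Chernoff bounds, w.h.p. any two counters differ by less than $K$ up to time $10NK$, and every agent finishes within $20NK$ activations. Every sample is then taken from an agent in the same phase. So the run agrees w.h.p. with the synchronous run that uses the same speakers and coins, which we now analyze.

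### 3.2 The protocol and its analysis

Set
$$\ln A_0=20\big(\sqrt{p\ln n}+\ln\ln n\big),\quad L=\Big\lfloor\frac{\ln(\sqrt n/\ln n)}{\ln A_0}\Big\rfloor,\quad A=\Big(\frac{\sqrt n}{\ln n}\Big)^{1/L},\quad k=\lceil A^3\rceil .$$
Then $A_0\le A\le A_0^2$. Write $\bar y$ for an agent's sample mean in a phase, and clip for truncation to $[-1,1]$.

> **Algorithm 1** (one label bit)
>
> A *trial* has three steps.
> 1. Display a fresh uniform sign.
> 2. For $L$ phases, display a random sign with mean $\operatorname{clip}(A\bar y)$.
> 3. In one more phase, record $\operatorname{sgn}\bar y$.
>
> Run $3^h$ trials, where $h=\lceil\log_{9/8}(2A_0^{1/200})\rceil$. Output the depth-$h$ recursive majority of three of the recorded signs.

*Proof of Theorem 3.* Random signs are drawn by comparison with a uniform coin, and the recursive majority is evaluated with one tally per level. All updates are then monotone. The numbers of states and activations are $A^{O(1)}$, which gives the stated cost.

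Consider one trial. Let $x^{(j)}\in\mathbb R^2$ hold the mean signs of the two communities after $j$ phases of Step 2. The matrix $P$ acts on such vectors with eigenvalue 1 on $(1,1)$ and $\theta$ on $(1,-1)$. Let $\kappa=C\sqrt{\ln n/n}$ for a large constant $C$.

If $A\|x^{(j)}\|_\infty\le1/2$, an agent clips with probability at most $2e^{-A/8}$. Hoeffding's inequality then gives, except with probability $O(n^{-3})$,
$$\|x^{(j+1)}-APx^{(j)}\|_\infty\le\kappa .$$
Likewise $\|x^{(0)}\|_\infty\le\kappa$. Inductively $\|x^{(j)}\|_\infty\le2\kappa A^j$, and the condition persists because $\kappa A^L=o(1)$.

In Step 3, every agent's sampling error is $O(\sqrt{\ln n/k})$ w.h.p. Hence, w.h.p., every agent of $V_i$ has
$$|\bar y\ln n-Z_i|\le A^{-1/2},\qquad\text{where } Z=\sqrt n\,P^{L+1}x^{(0)} .$$

We have $Z_{1,2}=\xi\pm\theta^{L+1}\xi'$, where $\xi,\xi'=\frac{\sqrt n}2(x^{(0)}_1\pm x^{(0)}_2)$. Apply the Berry–Esseen theorem to the two independent coordinates of $x^{(0)}$ in turn. Up to an error $O(n^{-1/2})$, the next two probabilities are those for independent standard Gaussians $\xi,\xi'$:
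$$\Pr(|Z_i|\le A^{-1/2})=O(A^{-1/2}),$$
$$\Pr(Z_1Z_2<0)=\tfrac2\pi\arctan\theta^{L+1}-O(n^{-1/2})\ge\tfrac18A_0^{-1/200}.$$
The last step uses $\theta\ge\max(\frac12,e^{-3p})$ and $p\ln n\le(\ln A_0)^2/400$.

There are $3^h=O(A_0^{1/20})$ trials. So with probability $1-o(1)$, in every trial all agents of $V_i$ record $\operatorname{sgn}Z_i$.

Break ties by fair coins. The pairs $(\operatorname{sgn}Z_1,\operatorname{sgn}Z_2)$ are i.i.d. across trials and have uniform marginals. One level of majority turns a disagreement probability $q$ into $\frac32q-\frac32q^2+q^3$. This map is increasing, and it is at least $9q/8$ on $[0,1/4]$. After $h$ levels, $q\ge1/4$.

The output bit is therefore constant on each community with probability $1-o(1)$. With probability at least $1/4-o(1)$, it also separates the two communities. Repeating $\Theta(\log n)$ times and applying Hoeffding's inequality completes the proof. ∎

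**Proposition 4.** *For constant $p\in(0,1/4]$ and every $\zeta$, a non-monotone protocol with polylogarithmically many states and activations colors the two communities of $K(n,p)$ exactly, with probability $1-o(1)$.*

*Proof.* Run one trial with $A_0=\ln^{20}n$, replacing each phase of Step 2 by two phases. In the first, agent $u$ computes its sample mean $z_u$ and displays it. In the second, it computes a sample mean $z'_u$ of these values and displays a random sign with mean
$$\operatorname{clip}\Big(\frac{A(z_u-z'_u)}{\theta(1-\theta)}\Big).$$

W.h.p. each $z_u$ is within $O(\sqrt{\ln n/k})$ of its expectation, and the community means of $z$ are $Px^{(j)}+O(\kappa/\sqrt k)$. By the same induction as before, no clipping occurs and $x^{(j+1)}=A\Pi x^{(j)}+O(\kappa)$. Here $\Pi=(P-P^2)/(\theta-\theta^2)$ is the projection onto $(1,-1)$. In Step 3, the two communities thus have $\bar y\ln n=\pm\theta\xi'+o(1)$, with opposite signs. Finally, $\xi'$ is asymptotically standard Gaussian. ∎

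## 4 The lower bound and the main result

### 4.1 The main theorem and an overview of the analysis

Throughout, $n$ exceeds an absolute constant, $0<p\le1/4$, and
$$W\ge\ln n,\qquad 1000(\ln W)^2\le p\ln n. \tag{1}$$
In particular $p\ge1/W$ and $W=n^{o(1)}$. For a one-bit protocol, let $F_i$ be the fraction of $V_i$ with label 1.

**Theorem 5.** *Assume (1) and $\zeta\ge1/W$. On $K(n,p)$, every one-bit monotone protocol of cost at most $W$ satisfies $\mathbb E|F_1-F_2|\le1/W$. Consequently, a monotone protocol of cost at most $W$ with labels of any length computes a community sensitive labeling with probability $O(1/W)$.*

**Theorem 6.** *Assume (1) and $\zeta=0$. Run a one-bit monotone protocol of cost at most $W$ on $K(n,p)$ or on $\mathcal G(n,b)$. An adversary who sees the states can raise $O(\sqrt n/W^2)$ messages in expectation so that the expected fraction of changed labels is at least $\frac12\mathbb E|F_1-F_2|-2n^{-0.4}$. For $\mathcal G(n,b)$, expectations include the choice of the graph.*

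**Corollary 7.** *Let $\zeta=0$, $T_0\ge10\ln n$, $d=n/2-1+b$, and $9000(\ln T_0)^2/\ln n\le b/d\le1/4$. There is an $(n,d,b)$-clustered regular graph with third eigenvalue at most $1/4$ on which, for every $m$, CSL$(T_0,m)$ computes a community sensitive labeling with probability $o(1)$.*

The idea is as follows. The two communities differ only through sampling noise of order $n^{-1/2}$. We push the message law upward by slightly less than this. Each time information passes between agents, the difference between the communities loses a factor $\theta$ relative to the effect of the push. Monotonicity ensures that the effect of the push never cancels.

After $L\approx(\ln W)/p$ transmissions, the push dominates. In fewer transmissions, noise grows by at most $W^{O(L)}$, which is far below $\sqrt n$ by (1). So each pushed community lies almost above *both* unpushed ones. One-way meetings make the push statistically undetectable, and this forces $F_1\approx F_2$.

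### 4.2 A necessary condition for community sensitive labeling

**Lemma 8.** *In a $(\delta,c_1,c_2)$-labeling, the average of $(F_1-F_2)^2$ over the label bits is at least the margin.*

*Proof.* For one bit, a random pair across the cut disagrees with probability $F_1(1-F_2)+F_2(1-F_1)$. A random pair inside a random community disagrees with probability $F_1(1-F_1)+F_2(1-F_2)$. The difference is $(F_1-F_2)^2$. Averaged over the bits, the first probability is at least $c_2-2\delta$ and the second is at most $c_1+2\delta$. ∎

### 4.3 The pushed process

Write $\langle x\rangle=\min(x,1-x)$ and set
$$\gamma=2p,\quad t_*=20W,\quad\eta=1/W,\quad\varepsilon=W^{-3}n^{-1/2},\quad\sigma=W^3n^{-1/2},\quad\beta=n^{-0.45}.$$
We identify a law on messages with its tail function $s\mapsto\Pr(y\ge s)$, $1\le s\le R$. Pointwise order is then stochastic order.

Define
$$g(x)=\sqrt{\langle x\rangle+1/n}-\sqrt{1/n}.$$
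For $0\le e\le n^{-1/2}$, the map $x\mapsto x+eg(x)$ is an increasing bijection of $[0,1]$. So $\mu+eg(\mu)$ is a law that dominates $\mu$. An atom with quantile interval $[x,x']$ changes mass by $e(g(x')-g(x))$. Using Cauchy–Schwarz on each atom for the second bound, we get
$$d_{TV}(\mu+eg(\mu),\mu)\le e,\qquad\chi^2(\mu+eg(\mu)\,\|\,\mu)\le e^2\!\int_0^1(g')^2\le e^2\ln n. \tag{2}$$
Keep the common part of the two laws and couple the remainders monotonically. This gives a random map, the *$e$-push for $\mu$*. It never lowers a message, sends $\mu$ to $\mu+eg(\mu)$, and changes a sample from $\mu$ with probability at most $e$.

Run two copies $X,X^+$ of the protocol with the same initial states, meetings and coins. Let $M_i(t,s)$ be the fraction of $V_i$ whose message in $X$ at time $t$ is at least $s$. Define $M_i^+$ likewise, and let a bar denote the average over $i$. Put
$$\nu_i=\theta M_i+\gamma\bar M,\qquad\mu_i^+=\theta M_i^++\gamma\bar M^+,\qquad\nu_i^+=\mu_i^++\varepsilon g(\mu_i^+).$$

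Until time $t_*$, messages heard by $V_i$ in $X^+$ are pushed:

- For Theorem 5, apply the $(\varepsilon/\zeta)$-push for $\mu_i^+$ at one-way meetings only.
- For Theorem 6, apply the $\varepsilon$-push for $\mu_i^+$ at every activation.

By monotonicity, $X\le X^+$ agent by agent. Hence $D_i:=M_i^+-M_i\ge0$. We write $D=(D_1+D_2)/2$.

Let $\Lambda_i(t)$ be the law of the pair of messages heard by an agent of $V_i$ in the two copies, when its speaker is drawn as in $K(n,p)$. In both cases, the marginals of $\Lambda_i$ are $\nu_i$ and $\nu_i^+$.

**Test agents.** An *environment* $\nu$ gives a message law for each time. A *test agent* runs the protocol with activations at rate 1, hearing independent messages from the environment. Let $\lfloor t\rfloor$ denote $t$ rounded down to a multiple of $n^{-4}$. Let $\Phi(\nu)(t,\cdot)$ be the law of the test agent's message at time $\lfloor t\rfloor$. It is monotone in $\nu$ and depends only on times before $\lfloor t\rfloor$. Random environments are substituted into $\Phi$ as fixed functions.

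A *test pair* is defined in the same way, with shared initial state, activation times and coins, and with message pairs from $\Lambda_i$. A *box* is a product $U\times U'\subseteq Q^2$ in which each factor is an up-set or a down-set.

**Lemma 9** (Concentration). *With probability $1-O(1/n)$, all agents finish by time $t_*$ and the following holds for all $i$, all $t\le t_*$ and all boxes $B$. If $m$ is the fraction of $V_i$ with state pair in $B$ at time $t$, and $\hat m$ is the probability that the test pair is in $B$ at time $\lfloor t\rfloor$, then $|\sqrt m-\sqrt{\hat m}|\le\sigma$.*

The proof is in Appendix A. Apply the lemma to the up-set $U$ of states with message at least $s$, to its complement, and to the box $U^c\times U$. This gives
$$|M_i-\Phi(\nu_i)|\le2\sigma\sqrt{\langle M_i\rangle}+\sigma^2,\qquad|M_i^+-\Phi(\nu_i^+)|\le2\sigma\sqrt{\langle M_i^+\rangle}+\sigma^2, \tag{3}$$
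$$D_i\ge(1-\eta)\big(\Phi(\nu_i^+)-\Phi(\nu_i)\big)-\sigma^2/\eta. \tag{4}$$

### 4.4 Linearizing a monotone protocol

Condition on the test agent's activation times $\tau_j$, coins and initial state. Its message is then a nondecreasing function of at most $T$ independent messages $Y_j$. In environment $H$, let $\varphi_j(y)$ be the conditional probability that its message at time $\lfloor t\rfloor$ is at least $s$, given also $Y_j=y$.

For a function $S(t,s)$, define
$$J_HS(t,s)=\mathbb E\sum_j\sum_{y=1}^R\big(\varphi_j(y)-\varphi_j(y-1)\big)S(\tau_j,y)=\mathbb E\sum_j\int\varphi_j\,dS(\tau_j,\cdot).$$
Here $dS$ is the signed measure of total mass zero with $dS(\{y\})=S(y)-S(y+1)$, where $S(0)=S(R+1)=0$. The operator $J_H$ is positive, and $J_H1\le T$. By multilinearity,
$$\Phi(\nu')-\Phi(\nu)=\int_0^1J_{(1-z)\nu+z\nu'}(\nu'-\nu)\,dz. \tag{5}$$

Messages held by few agents can matter, so we need errors that shrink in the tails. Put $\omega(x)=\sqrt{\langle x\rangle}+\beta$, a concave function. At a fixed time, let $\|S\|_H$ be the least $K$ such that
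$$|dS|(I)\le K\big(\sqrt{H(I)}+\beta\big)$$
for every initial or final segment $I$ of the messages. Here $H(I)$ is the probability of $I$ under $H$. Then $|S|\le\|S\|_H\,\omega(H)$.

For a monotone $\varphi$ with values in $[0,1]$, integrating over level sets and applying Jensen's inequality gives
$$\int\varphi\,|dS|\le\|S\|_H\big(\sqrt{\mathbb E_H\varphi}+\beta\big). \tag{6}$$

In the next two statements, hypotheses concern all times before $\lfloor t\rfloor$ and conclusions concern time $t$.

**Claim 10.** *Let $H,\lambda$ be environments with $|\lambda-H|\le2\beta\omega(H)$.*

*(a) $|\Phi(\lambda)-\Phi(H)|\le80T^2\beta\,\omega(\Phi(H))$. The same bound holds for each $\varphi_j(y)$ in place of $\Phi$.*

*(b) If $\|S\|_H\le K$, then $\|J_HS\|_{\Phi(H)}\le TK$.*

*(c) If $\|S\|_H\le\beta$, then $|J_\lambda S-J_HS|\le\mathcal E:=80T^3\beta^2\big(\langle\Phi(H)\rangle^{1/4}+3\beta\big)$.*

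*Proof.* (a) Let $\varphi$ be nondecreasing with values in $[0,1]$, and let $\mu$ be a law. The increments $\Delta_y$ of $\varphi$ sum to at most 1. Also $\sum_y\Delta_y\mu(y)\le\mathbb E_\mu\varphi$ and $\sum_y\Delta_y(1-\mu(y))\le1-\mathbb E_\mu\varphi$. Jensen's inequality gives
$$\sum_y\Delta_y\,\omega(\mu(y))\le\omega(\mathbb E_\mu\varphi).$$

Let $\lambda_z=(1-z)H+z\lambda$. Then
$$\omega(H)\le\omega(\lambda_z)+\sqrt{2\beta\omega(H)}\le\omega(\lambda_z)+\beta+\omega(H)/2,$$
so $\omega(H)\le4\omega(\lambda_z)$.

Let $x(z)$ be the expectation under $\lambda_z$ of a nondecreasing $[0,1]$-valued function of at most $T$ independent messages. The last two estimates give $|x'(z)|\le8T\beta\,\omega(x(z))$. Thus $\Delta=\max_z|x(z)-x(0)|$ satisfies $\Delta\le8T\beta(\omega(x(0))+\sqrt\Delta)$. It follows that
$$\Delta\le16T\beta\,\omega(x(0))+64T^2\beta^2\le80T^2\beta\,\omega(x(0)).$$
This covers $\varphi_j(y)$. For $\Phi$, average over the conditioning and use concavity.

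(b) For a segment $I$, the probability that the output lies in $I$ given $Y_j=y$ is monotone in $y$. Apply (6) to it, sum over $j$, and average using Jensen's inequality.

(c) By (a), the difference is at most $80T^2\beta\,\mathbb E\sum_j\int\omega(\varphi_j)|dS|$. Apply (6) to $\sqrt{\varphi_j}$ and to $\sqrt{1-\varphi_j}$. Since $|dS|$ has mass at most $2\beta$, each integral is at most $\beta(\langle\mathbb E_H\varphi_j\rangle^{1/4}+3\beta)$. Average using concavity. ∎

The next lemma allows the two environments to be far apart, provided that they lie on the correct sides of $H$.

**Lemma 11** (One-sided linearization). *Suppose that $\nu\le H$, $\nu'\ge H-\beta\omega(H)$ and $\nu'-\nu\ge S-r$, where $\|S\|_H\le\beta$ and $r\ge0$ is a constant. Then*
$$\Phi(\nu')-\Phi(\nu)\ge J_HS-Tr-\mathcal E .$$

*Proof.* Let $H^\pm$ be $H\pm2\beta\omega(H)$, truncated to $[0,1]$. These are tail functions, because $x\pm2\beta\omega(x)$ decreases only where it is truncated. Put $\lambda=\max(\nu,H^-)$ and $\lambda'=\min(\nu',H^+)$. Both are within $2\beta\omega(H)$ of $H$. Moreover $\lambda\le H$ and $\lambda'\ge H-\beta\omega(H)$.

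Wherever $\lambda\ne\nu$ or $\lambda'\ne\nu'$, we have $\lambda'-\lambda\ge\beta\omega(H)\ge S$. So $\lambda'-\lambda\ge S-r$ everywhere. By monotonicity, $\Phi(\nu')-\Phi(\nu)\ge\Phi(\lambda')-\Phi(\lambda)$. Now use (5), the positivity of $J$, and Claim 10(c). ∎

### 4.5 The push dominates the difference between the communities

**Lemma 12** (Main). *On the event of Lemma 9, $\nu_j^+\ge\nu_i-\beta$ for all $i,j\in\{1,2\}$ and all times up to $t_*$.*

*Proof.* The argument is deterministic. Set
$$h_0=\frac{W^{28}}n,\quad r=Wh_0,\quad\alpha=\frac{W^{-4}}{\sqrt n},\quad a=\frac{W^{17}}{\sqrt n},\quad\rho=(1-\eta)^2,\quad L=\Big\lceil\frac{11\ln W}p\Big\rceil .$$
By (1), $L+1\le W/4$, so $\rho^{L+1}\ge1/2$. Also $\theta^L\le W^{-22}$. Hence
$$a\theta^{L+1}\le\alpha\rho^{L+1}. \tag{7}$$

Define a reference environment by
$$H=\max\big\{\nu_1,\ \nu_2,\ \min\{\Phi(H),\mu_1^+,\mu_2^+\}\big\}.$$
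This is a valid recursion over time cells of length $n^{-4}$. Write $h=\langle H\rangle$ and $J=J_H$. Call $(t,s)$ *common* if $h(t,s)\ge h_0$, and *rare* otherwise. At common points, set
$$w_0=\sqrt h,\qquad w_{\ell+1}=Jw_\ell .$$
At rare points, set all $w_\ell=0$. All these functions are nonnegative. Finally, let
$$S=\alpha\sum_{\ell=0}^L\rho^\ell w_\ell,\qquad N=a\sum_{\ell=0}^L\theta^\ell w_\ell .$$
The function $S$ will bound the effect of the push from below, and $N$ accounts for the noise.

We prove by induction over the cells that
$$\|w_\ell\|_H\le6W^{4\ell}\quad\text{for all }\ell, \tag{8}$$
$$\nu_i^+-\nu_i\ge S,\qquad\nu_j^+-\nu_i\ge S-N-r\quad(i\ne j). \tag{9}$$

*Step 1: consequences of (8) and (9).* By (1), $(4L+19)\ln W\le(0.044+o(1))\ln n$. So (8) gives
$$\|S\|_H+\|N\|_H\le W^{4L+19}n^{-1/2}\le\beta/2 .$$
Since $r\le\beta^2/2$, (9) then gives $\nu_j^+\ge\nu_i-\beta\omega(H)$. This implies the lemma, as $\omega\le1$.

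At each point, either $H=\nu_k$ for some $k$, or $H\le\min(\mu_1^+,\mu_2^+)$. Therefore we also have
$$\nu_i\le H,\qquad\nu_j^+\ge H-\beta\omega(H). \tag{10}$$

Now fix $t$ and assume (8) and (9) before $\lfloor t\rfloor$. In the first cell this assumption is empty.

*Step 2: the norm bound.* We first show that, for every segment $I$,
$$\sqrt{\Phi(H)(I)}\le\sqrt{H(I)}+82T^2\beta. \tag{11}$$

Consider a threshold where $H<\Phi(H)$. Only the final segment needs checking. Here $H\ge\min_k\mu_k^+\ge M_j^+$ for some $j$. By (10), Claim 10(a) applies to $\min(\nu_j^+,H)$ and gives
$$\Phi(\nu_j^+)\ge\Phi(H)-80T^2\beta\big(\sqrt{\Phi(H)}+\beta\big).$$
Solving this inequality and using Lemma 9,
$$\sqrt{\Phi(H)}\le\sqrt{\Phi(\nu_j^+)}+81T^2\beta\le\sqrt H+\sigma+81T^2\beta .$$

Where $H>\Phi(H)$, only the initial segment needs checking. Here $H=\max_k\nu_k\le M_i$ for some $i$, and
$$\sqrt{1-\Phi(H)}\le\sqrt{1-\Phi(\nu_i)}\le\sqrt{1-M_i}+\sigma\le\sqrt{1-H}+\sigma .$$
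Since $\sigma\le\beta$, this proves (11). In particular $\|\cdot\|_H\le83T^2\|\cdot\|_{\Phi(H)}$ at time $t$.

The common thresholds at time $t$ form an interval. Restricting a function to an interval multiplies its norm by at most 3. Indeed, it adds at most two jumps within any segment, each bounded by the original variation on that segment. Also $\|\sqrt h\|_H\le2$, since $\sqrt{\langle x\rangle}$ has variation at most $2\sqrt z$ on $[0,z]$ and on $[1-z,1]$. Thus $\|w_0\|_H\le6$, and Claim 10(b) gives
$$\|w_{\ell+1}\|_H\le249T^3\cdot6W^{4\ell}\le6W^{4(\ell+1)} .$$
This is (8) at time $t$.

*Step 3: rare points.* Here $S=N=0$, and $\nu_i^+\ge\nu_i$ by the coupling. It remains to show $\nu_j^+\ge\nu_i-r$.

This is immediate if $H<h_0$, or if $H\le\mu_j^+$, because $\nu_i\le H$. Otherwise $H=\nu_k>1-h_0$ for some $k$. Then
$$1-\nu_j\le2(1-\bar M)\le(1-\nu_k)/p\le r,$$
so $\nu_j^+\ge1-r$.

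*Step 4: errors at common points.* Here $\alpha\sqrt h\ge W^{10}/n$, so $W^3\sigma^2=o(\alpha\sqrt h)$. By (11) and $h\ge1/n$,
$$\mathcal E\le n^{o(1)}\beta^2\big(h^{1/4}+\sqrt\beta\big)\le n^{-0.625+o(1)}\sqrt h=o(\alpha\sqrt h).$$
All the $o(\cdot)$ terms below are uniform over the points.

For some $k$, we have $\nu_k\le H\le\mu_k^+\le\nu_k+2D$. We also have $\langle M_i\rangle\le2\langle\bar M\rangle$ and $\gamma\langle\bar M\rangle\le\langle\nu_i\rangle\le2\langle\bar M\rangle$, and likewise for $M_i^+$ and $\mu_i^+$. Therefore
$$\langle M_i\rangle,\ \langle M_i^+\rangle\le(h+2D)/p,\qquad\langle\mu_j^+\rangle\ge p(h-2D). \tag{12}$$

Since $p\eta\ge W^{-2}$, every $c\ge0$ satisfies
$$c\sqrt D\le p\eta D+c^2W^2/4. \tag{13}$$
By (12), $g(\mu_j^+)\ge\sqrt{h/W}-\sqrt D-n^{-1/2}$. Since $\varepsilon/\sqrt W=\alpha\sqrt W$, (13) gives
$$\varepsilon g(\mu_j^+)\ge2\alpha\sqrt h-p\eta D. \tag{14}$$

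By Step 1, Lemma 11 applies to both inequalities in (9). The first, combined with (4), gives
$$D_i\ge(1-\eta)JS-o(\alpha\sqrt h). \tag{15}$$
The same bound holds for $D$. The second, combined with (3), (12) and (13), gives for $i\ne j$
$$\begin{aligned}M_j^+-M_i&\ge J(S-N)-Tr-4\sigma\sqrt{Wh}-p\eta D-o(\alpha\sqrt h)\\&\ge J(S-N)-a\sqrt h-p\eta D.\end{aligned} \tag{16}$$
The last step uses $Tr\le W^{16}n^{-1/2}\sqrt h$.

*Step 5: closing the induction.* By definition,
$$\nu_j^+-\nu_i=\theta(M_j^+-M_i)+\gamma D+\varepsilon g(\mu_j^+).$$
Recall that $\theta+\gamma=1$ and $JS\ge0$. For $i=j$, (14) and (15) give
$$\nu_i^+-\nu_i\ge\rho JS+\alpha w_0=S+\alpha\rho^{L+1}w_{L+1}\ge S .$$

For $i\ne j$, the two terms $p\eta D$ in (14) and (16) leave at least $\gamma(1-\eta)D$. By (15),
$$\begin{aligned}\nu_j^+-\nu_i&\ge\theta J(S-N)+\gamma\rho JS+(\alpha-a)w_0\\&\ge(\rho JS+\alpha w_0)-(\theta JN+aw_0)\\&=S-N+\big(\alpha\rho^{L+1}-a\theta^{L+1}\big)w_{L+1}.\end{aligned}$$
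The last term is nonnegative by (7). This proves (9) at time $t$. ∎

### 4.6 Wrapping up: From messages to labels

Formula (5) and the bound $J1\le T$ hold for any up-set of states, including the set with label 1. By Lemma 12, a test agent's probability of label 1 under $\nu_i$ exceeds that under $\nu_j^+$ by at most $T\beta$.

Lemma 9 now gives $F_i\le F_j^++n^{-0.4}$ for all $i,j$, with probability $1-O(1/n)$. We always have $\bar F^+\ge\bar F$ and $|F_1-F_2|=2(\max_iF_i-\bar F)$. Hence
$$\mathbb E|F_1-F_2|\le2\,\mathbb E[\bar F^+-\bar F]+3n^{-0.4}. \tag{17}$$

*Proof of Theorem 5.* For each process, record the initial states and the times, coins and activated agents of all meetings. At a one-way meeting, record the message heard but not the speaker. This record determines all states.

Given the same past record, $X$ and $X^+$ differ only in the law of a message heard at a one-way meeting. There are $n\zeta t_*$ such meetings in expectation before $t_*$. By (2) and the chain rule, the relative entropy between the two records is at most
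$$n\zeta t_*(\varepsilon/\zeta)^2\ln n\le20W^{-3}.$$
Pinsker's inequality gives $\mathbb E\bar F^+-\mathbb E\bar F\le\sqrt{10}\,W^{-3/2}$. So (17) is at most $1/W$. The statement about labelings follows from Lemma 8 and Markov's inequality. ∎

*Proof of Theorem 6.* The adversary performs the push. Each message is raised with probability at most $\varepsilon+O(W/n)\le2\varepsilon$, where the second term is the error for $\mathcal G(n,b)$ from Appendix A. So $O(\varepsilon nt_*)=O(\sqrt n/W^2)$ messages are raised in expectation. The fraction of changed labels is $\bar F^+-\bar F$, and (17) applies. ∎

*Proof of Corollary 7.* Each bit of CSL$(T_0,m)$ is distributed as the output of Averaging$(T_0)$. Put $W=T_0^3$, so that (1) holds, and let $t_0=4T_0$.

W.h.p. every agent has between $T_0$ and $12T_0$ activations by time $t_0$. The expected number of time-ordered chains of $\ell$ meetings before $t_0$, with consecutive meetings sharing an agent, is at most $n(2t_0)^\ell/\ell!$. So w.h.p. no such chain has length $50T_0$. We may therefore round values down to multiples of $2^{-50T_0}$ and freeze agents after $12T_0$ activations, changing no label w.h.p. The resulting protocol is monotone of cost at most $W$.

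We show that the push changes $o(n)$ labels in expectation. Stop at time $t_0$, or earlier if freezing or rounding would affect $X$. Let $x_u,x_u^+$ be the values in the two copies. The sum $\sum_u(x_u^+-x_u)$ has nonnegative terms. It increases only at raised messages, by at most 1 each, so its expectation is $O(n\varepsilon t_0)$.

Summing $x_u^+-x_u$ over all activations therefore gives $O(n\varepsilon t_0^2)$ in expectation. Let $\lambda=1/(T_0\sqrt n)$. By Markov's inequality, all but $o(n)$ agents in expectation have $x_u^+-x_u\le\lambda$ when they choose their label. For these agents, the label changes only if $|x_u|\le\lambda$.

Given the schedule, this value is $x_u=\sum_vq_v\xi_v$. Here $q$ is a probability vector and the $\xi_v$ are the initial signs. The spectral gap is $2p$, so exact averaging satisfies $\mathbb E\|x(t)\|_2^2\le1+ne^{-pt}$ (see [11]). The sum of $x_u^2$ over activations in $[T_0/2,t_0]$ thus has expectation at most $t_0(1+ne^{-pT_0/2})=o(n)$. An agent chooses its label before $T_0/2$ with probability $o(1)$. Since $\mathbb E_\xi x_u^2=\|q\|_2^2$, we get $\|q\|_\infty\to0$ in probability for a random agent.

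The Kolmogorov–Rogozin inequality [12] gives
$$\Pr_\xi(|x_u|\le\lambda)=O\Big(\lambda\Big/\sqrt{\textstyle\sum_v\min(q_v,\lambda)^2}\Big).$$
If at least $1/(2\|q\|_\infty)$ coefficients exceed $\lambda$, this is $O(\|q\|_\infty^{1/2})$. Otherwise the remaining coefficients sum to at least $1/2$. Their squares then sum to at least $1/(4n)$, and the bound is $O(1/T_0)$.

So (17) gives $\mathbb E|F_1-F_2|=o(1)$ on average over $\mathcal G(n,b)$, and hence on some fixed graph. Lemma 8 and Markov's inequality complete the proof. ∎

## 5 Future work

Our matching bounds are for $K(n,p)$. We do not know whether monotone protocols of polylogarithmic cost reach density $(\log\log n)^2/\log n$ on every clustered regular graph with good inner expansion. We also do not claim that Corollary 7 gives the exact threshold of CSL itself. Finally, the number of up-sets enters the lower bound only through Lemma 9. It would be interesting to remove it and obtain a bound on time alone.

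## References

[1] L. Becchetti, A. Clementi, E. Natale, F. Pasquale, P. Raghavendra, L. Trevisan. Friend or foe? Population protocols can perform community detection. Preprint, 2017.

[2] L. Becchetti, A. Clementi, P. Manurangsi, E. Natale, F. Pasquale, P. Raghavendra, L. Trevisan. Average whenever you meet: Opportunistic protocols for community detection. *ESA*, 2018. arXiv:1703.05045.

[3] F. Mallmann-Trenn, C. Musco, C. Musco. Eigenvector computation and community detection in asynchronous gossip models. *ICALP*, 2018. arXiv:1804.08548.

[4] L. Becchetti, A. Clementi, E. Natale, F. Pasquale, L. Trevisan. Find your place: Simple distributed algorithms for community detection. *SODA*, 2017.

[5] E. Cruciani, E. Natale, G. Scornavacca. Distributed community detection via metastability of the 2-Choices dynamics. arXiv:1805.01406.

[6] N. Shimizu, T. Shiraga. Phase transitions of Best-of-two and Best-of-three on stochastic block models. arXiv:1907.12212.

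[7] D. Angluin, J. Aspnes, D. Eisenstat, E. Ruppert. The computational power of population protocols. *Distributed Computing* 20, 2007.

[8] L. Russo. On the critical percolation probabilities. *Z. Wahrsch. Verw. Gebiete* 56, 1981.

[9] I. Benjamini, G. Kalai, O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS* 90, 1999.

[10] E. Mossel, R. O'Donnell. On the noise sensitivity of monotone functions. *Random Structures & Algorithms* 23, 2003.

[11] S. Boyd, A. Ghosh, B. Prabhakar, D. Shah. Randomized gossip algorithms. *IEEE Trans. Information Theory* 52, 2006.

[12] B. A. Rogozin. On the increase of dispersion of sums of independent random variables. *Theory Probab. Appl.* 6, 1961.

[13] D. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.

## Appendix A. Proof of Lemma 9

With probability $1-O(1/n)$, each agent has between $W$ and $40W$ activations by time $t_*$, and each time cell contains at most one meeting. We stop all martingales below if some agent exceeds $40W$ activations.

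**The random graph.** We first show that on $\mathcal G(n,b)$, given the past but not the graph, each agent's speaker has law within $O(W/n)$ in total variation of its law in $K(n,p)$.

All graphs containing the edges used so far give the past the same likelihood. So the bipartite part is uniform among those containing these edges.

Fix $u,u'$ in one community. Let $Y$ be the set of nodes in the other community that are adjacent to exactly one of them and joined to neither by a used edge. Condition on $Y$ and on all edges except those between $\{u,u'\}$ and $Y$. The split of $Y$ between $u$ and $u'$ is then uniform, with prescribed sizes that differ by at most $80W$. Adding the nodes joined by used edges, we get
$$\sum_v\big|\Pr(uv\in E\mid\text{past})-\Pr(u'v\in E\mid\text{past})\big|\le160W,$$
where $v$ ranges over the other community.

The average of the second probability over $u'$ is exactly $2b/n$. Averaging and dividing by $d$ proves the assertion for cross edges. The cliques contribute an error $O(1/n)$.

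**One activation.** Fix $i$. Let $m_t^j(B)$ be the fraction of $V_i$ that has made exactly $j\le T$ updates and has state pair in $B$. Put $\kappa=1$ for $j<T$ and $\kappa=0$ for $j=T$. Define
$$\tilde m_t^0(B)=e^{-t}\pi\{q:(q,q)\in B\},\qquad\tilde m_t^j(B)=\int_0^te^{-\kappa(t-z)}\,\mathbb E\big[m_z^{j-1}(B')\big]\,dz .$$
Here $B'$ is the preimage of $B$ under the $j$-th update. The expectation is only over a coin and a message pair from $\Lambda_i(z)$. By monotonicity, $B'$ is a box. The probabilities $\hat m_t^j(B)$ for the test pair satisfy the same recursion exactly.

Fix $j$ and $B$, and drop them from the notation. Let $\lambda=W^2/n$ and $Z=\sup_{z\le t_*}(m_z-2\tilde m_z)_+$.

For fixed $t$, the difference $m_t-\tilde m_t$ is the terminal value of a martingale, up to an error $O(\lambda)$ on the random graph. This martingale sums the compensated jumps of $m_z$ with weights $e^{-\kappa(t-z)}$. For $j=0$, it also includes the sampling of the initial states.

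A meeting moves at most two agents, so jumps are at most $4/n$. The predictable variation of $m_z$ grows at rate at most $(4/n)(\text{inflow}+\kappa m_z)$. Since $e^{-\kappa(t-z)}\tilde m_z\le\tilde m_t$, the martingale has predictable variation $O(\tilde m_t+Z+\lambda)/n$.

We use Freedman's inequality [13], in its usual form for jump martingales. If jumps are at most $c$, the probability of a deviation of at least $x$ with predictable variation at most $v$ is at most $2\exp(-x^2/(2v+2cx/3))$.

Take a union bound over $i$, $j$, the grid times, the at most $4e^{2W}$ boxes, and $O(\log n)$ dyadic values $v\ge n^{-2}$. There are $e^{O(W)}$ cases. With probability $1-O(1/n)$,
$$|m_t-\tilde m_t|=O\big(\sqrt{\lambda(\tilde m_t+Z)}+\lambda\big).$$
This extends from grid times to all times, because a cell contains at most one meeting. It implies $Z=O(\sqrt{\lambda Z}+\lambda)$, so $Z=O(\lambda)$. Thus, simultaneously for all $x\in(0,1]$,
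$$|m_t^j(B)-\tilde m_t^j(B)|\le x\,\tilde m_t^j(B)+O(\lambda/x).$$

**All activations.** With the environment fixed, the map $m^{j-1}\mapsto\tilde m^j$ is linear and positive. It enlarges a uniform additive error by a factor at most 1 for $j<T$, and at most $t_*$ for $j=T$. By induction, $m_t^j$ lies between $(1-x)^{j+1}\hat m_t^j$ and $(1+x)^{j+1}\hat m_t^j$, up to additive errors. For $x\le1/(2T+2)$, these errors sum over $j$ to $O(W^2\lambda/x)$.

Take $x=x'/(2T+2)$ and sum over $j$. For all $x'\in(0,1]$,
$$|m-\hat m|\le x'\hat m+O\big(W^5/(nx')\big).$$
Optimizing $x'$ gives $|\sqrt m-\sqrt{\hat m}|=O(W^{5/2}/\sqrt n)$. Replacing $t$ by $\lfloor t\rfloor$ changes $\hat m$ by at most $n^{-4}$, and its square root by at most $n^{-2}$. The total is at most $\sigma$ for large $n$. ∎
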